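\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sV}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Algorithmic Computability of the Capacity of Gaussian Channels with Smooth Noise Spectra: A Sharp Threshold at Gevrey Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Boche, Grigorescu, Schaefer, and Poor showed that a band-limited additive colored Gaussian noise (ACGN) channel with a computable continuous noise spectrum can have a non-computable capacity. In this paper, the smoothness needed to exclude this is determined. Suppose that bandwidth, power, and spectrum are computable in polynomial time. If the spectrum has Gevrey order at most two, then the capacity, if finite, is computable in polynomial time. In contrast, every positive left-computably enumerable number is the capacity for such a spectrum that has a single zero and lies in all Gevrey classes of order greater than two. More generally, the finite capacities of computable channels are characterized in every Denjoy--Carleman class with computable log-convex derivative bounds $M_n$. They are all computable if and only if $\sum_n nM_{n-1}/M_n=\infty$. In that case an explicit stopping criterion, which uses a bound on the derivatives, yields exponentially convergent upper bounds for every finite capacity.
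\end{abstract}

\section{Introduction}
A communication system is judged by the gap between its rate and the capacity of the channel. To evaluate this gap on a digital computer, one needs approximations of the capacity together with a rule that says when they are accurate enough. For discrete memoryless channels, both are provided by the algorithm of Arimoto and Blahut \cite{arimoto,blahut}. For finite-state channels \cite{fsc} and compound channels \cite{compound}, no such algorithm exists in general. Recently, the capacities of finite Gaussian relay networks with rational gains were shown to be exactly the non-negative left-computably enumerable (left-c.e.) numbers, i.e., the numbers that a computer can approach from below \cite{wydaeghe}.

The band-limited additive colored Gaussian noise (ACGN) channel is much simpler than these models. Its capacity is given by the water pouring formula \cite{shannon,gallager}. Nevertheless, Boche, Grigorescu, Schaefer, and Poor \cite{bgsp} constructed a computable continuous noise power spectral density (p.s.d.) whose capacity is a non-computable number and is not the limit of any computable sequence of upper bounds. Their p.s.d. has a single zero and infinitely many corners, and no bound is given on the time needed to evaluate it.

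Two further lines of work are close to ours. First, Boche, Pohl, and Poor \cite{bpp} showed that the minimum prediction error of a stationary sequence can be non-computable for a spectral density with a computable first derivative. This error depends on the same logarithmic integral as the capacity. Second, for strictly positive p.s.d.s that are computable in polynomial time, computing the ACGN capacity is $\#\mathrm{P}_1$-complete \cite{complexity}. For integration and maximization, hardness of this kind disappears on Gevrey classes \cite{llm,kmrz}. A function has Gevrey order $s$ if its $n$th derivative is bounded by $H^n(n!)^s$ for some $H$ and all $n\geq1$. The results of \cite{llm,kmrz} hold for every order $s$, but they do not cover the unbounded integrand that a spectral zero produces.

This leaves the following question: \emph{How smooth must the noise spectrum be for the capacity to be computable?} We answer it as follows. Throughout, the bandwidth and the power are fixed and positive.

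\begin{itemize}
\item Let bandwidth, power, and p.s.d. be computable in polynomial time. Up to Gevrey order two, every finite capacity is computable in polynomial time. Above order two, every positive left-c.e. number occurs as a capacity (Theorem~\ref{thm:gevrey}). The p.s.d.s that we construct are symmetric with a single zero, as in \cite{bgsp}. They belong to all Gevrey classes of order $s>2$ at once.
\item For each Denjoy--Carleman class with computable log-convex bounds $M_n$, we determine the set of finite capacities of computable channels (Theorem~\ref{thm:class}). It depends only on $\sigma=\sum_n nM_{n-1}/M_n$, and it contains a non-computable number exactly when $\sigma<\infty$. If $\sigma=\infty$, one algorithm computes all these capacities from the channel and a derivative bound (Theorem~\ref{thm:converse} and Corollary~\ref{cor:uniform}).
\item For p.s.d.s with fixed Gevrey bounds and capacity at most $K$, we determine the order of the best H\"older exponent of the capacity as $K\to\infty$. It is $\Theta(K^{-1/(2-s)})$ for $1\leq s<2$ and $e^{-\Theta(K)}$ for $s=2$. For $s>2$ and large $K$ the capacity is discontinuous (Theorem~\ref{thm:holder}).
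\end{itemize}

The analytic tools are classical. Our upper bound uses the interpolation proof of a Remez inequality with remainder, as given by Nazarov, Sodin, and Volberg \cite[Sec.~4]{nsv}. Our stopping index plays a role similar to the Bang degree in that paper. The infinite products in our construction are of the kind long used to obtain flat functions in sectors, see \cite{mandelbrojt}. The idea of placing a non-computable number in the logarithmic integral at a spectral zero is taken from \cite{bgsp}.

The paper has four further sections. Section~\ref{sec:channel} describes the channel and the smoothness classes, and Section~\ref{sec:framework} collects the notions from computability theory. The results are stated and proved in Section~\ref{sec:results} and discussed in Section~\ref{sec:discussion}.

\section{Continuous Gaussian Channels}
\label{sec:channel}
We consider the channel
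\begin{equation*}
y(t)=x(t)+z(t)
\end{equation*}
with bandwidth $B>0$ and input power at most $P>0$. The noise $z$ is stationary zero-mean Gaussian with a continuous p.s.d. $N\colon[0,B]\to[0,\infty)$. We write $\|\cdot\|$ for the maximum norm on $[0,B]$, $|E|$ for the Lebesgue measure of a set $E$, and $\ln^+x=\max\{\ln x,0\}$. For $u>0$, let
\begin{equation*}
W_N(u)=\int_0^B[u-N(f)]_+\,df,\qquad J_N(u)=\int_0^B\ln\max\{N(f),u\}\,df.
\end{equation*}

\begin{thm}[\cite{shannon,gallager}]
Let the water level $\nu$ be the unique solution of $W_N(\nu)=P$. The capacity of the band-limited ACGN channel is
\begin{equation}\label{eq:cap}
C(N,P)=\int_0^B\ln^+\frac{\nu}{N(f)}\,df=J_N(\nu)-\int_0^B\ln N(f)\,df.
\end{equation}
\end{thm}

As in \cite{bgsp}, we allow $N$ to have zeros, and all our results concern the quantity \eqref{eq:cap}. It is positive, and it is finite exactly when $\ln N$ is integrable.

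\begin{defn}
A \emph{weight} is a non-decreasing sequence $\mu=\{\mu_n\}_{n\geq1}$ of positive numbers. Put $M_0=1$ and $M_n=\mu_1\cdots\mu_n$. For $H>0$, let $\sN_\mu(H)$ be the set of infinitely differentiable $N\colon[0,B]\to[0,\infty)$ with
\begin{equation*}
\|N^{(n)}\|\leq H^nM_n\quad\text{for all }n\geq1.
\end{equation*}
Let $\sN_\mu=\bigcup_{H>0}\sN_\mu(H)$ and
\begin{equation*}
\sigma(\mu)=\sum_{n=1}^\infty\frac{n}{\mu_n}\in(0,\infty].
\end{equation*}
For $\mu_n=n^s$ with $s\geq1$, we denote the two sets by $\sG^s(H)$ and $\sG^s$.
\end{defn}

Thus $\sN_\mu$ consists of the non-negative functions in the Denjoy--Carleman class of the log-convex sequence $\{M_n\}$, and $\sG^s$ consists of those in the Gevrey class of order $s$. Order one corresponds to real analytic functions. For Gevrey weights, $\sigma(\mu)<\infty$ if and only if $s>2$.

We call a continuous p.s.d. a \emph{notch spectrum} if it is symmetric about $\frac B2$, vanishes at $\frac B2$, is strictly increasing on $[\frac B2,B]$, and is real analytic on $[0,B]\setminus\{\frac B2\}$. The example in \cite{bgsp} has the first three of these properties. We study three questions.

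\textbf{Question 1:} \emph{Which numbers are capacities of computable p.s.d.s in $\sN_\mu$?}

\textbf{Question 2:} \emph{For which weights does one algorithm approximate all these capacities to any requested precision?}

\textbf{Question 3:} \emph{If a smooth p.s.d. can be evaluated in polynomial time, can its capacity be evaluated in polynomial time as well?}

\section{Computability Framework}
\label{sec:framework}
We use the standard notions of computable analysis \cite{pourel,weihrauch,ko}.

\begin{defn}
A real number is \emph{computable} if a Turing machine, given $m$, outputs a rational number within $2^{-m}$ of it. The set of these numbers is $\R_c$, and $\R_c^{>0}$ is the set of its positive elements. A sequence is computable if one machine does this for all terms, given the index. A function $N$ on $[0,B]$, with $B\in\R_c^{>0}$, is \emph{computable} if it has a computable modulus of uniform continuity and a machine approximates $N(Bt)$ within $2^{-m}$, given $m$ and a rational $t\in[0,1]$.

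A number or a Lipschitz function is \emph{polynomial-time computable} if the running time is polynomial in $m$ and, for a function, in the bit length of $t$.
\end{defn}

Integrals and maxima of computable functions can be computed from programs for these functions. A uniform limit of a computable sequence of functions is computable if the rate of convergence is computable. Arithmetic operations, $\pi$, and the elementary functions used below can be evaluated in polynomial time.

\begin{defn}
A real number is \emph{left-c.e.} if it is the limit of a computable non-decreasing sequence of rational numbers. For left-c.e. numbers $\alpha$ and $\beta$, we write $\beta\leq_S\alpha$ if $\alpha-c\beta$ is left-c.e. for some rational $c>0$.
\end{defn}

A finite limit of a computable non-decreasing sequence of real numbers is also left-c.e. An example of a non-computable left-c.e. number is $\sum_{i\in A}4^{-i}$, where $A$ is recursively enumerable and not recursive. The relation $\leq_S$ is Solovay reducibility, in the form due to Downey, Hirschfeldt, and Nies \cite{dhn}. If $\beta$ is computable, then $\beta\leq_S\alpha$ for every left-c.e. $\alpha$.

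\begin{lem}\label{lem:bisect}
Let $F$ be a function on an interval with rational endpoints, let $u_*$ be a point of the interval, and let $\kappa>0$ be rational. Suppose that $F(u)$ has the sign of $u-u_*$ and that $|F(u)|\geq\kappa|u-u_*|$. Then $u_*$ can be found within $2^{-m}$ from $O(m)$ values of $F$, taken at rational points of $O(m)$ bits and with precision $\kappa2^{-m-1}$.
\end{lem}

\begin{proof}
Use bisection. If the approximate value at the midpoint exceeds $\kappa2^{-m-1}$ in modulus, its sign is correct and the interval can be halved. Otherwise the midpoint is within $2^{-m}$ of $u_*$.
\end{proof}

\section{Computability of the ACGN Channel Capacity}
\label{sec:results}
We first approximate the capacity from below and derive a stopping criterion. We then construct p.s.d.s with prescribed capacity and answer the three questions.

For real $t,k\geq0$, let
\begin{equation*}
\lambda(t)=\big|\{f\in[0,B]:N(f)\leq\nu e^{-t}\}\big|
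\end{equation*}
and
\begin{equation}\label{eq:Ck}
C_k=J_N(\nu)-J_N(\nu e^{-k})=\int_0^B\min\Big\{k,\ln^+\frac{\nu}{N(f)}\Big\}\,df=\int_0^k\lambda(t)\,dt.
\end{equation}
Then $C_0=0$, and $C_k$ increases to $C(N,P)$ as $k\to\infty$.

\begin{lem}\label{lem:lower}
The number $\nu$ and the sequence $C_0,C_1,\dots$ can be computed from programs for $B$, $P$, and $N$. Hence, if $B$, $P$, and $N$ are computable and $C(N,P)$ is finite, then $C(N,P)$ is left-c.e. If it is moreover non-computable, then for every $P'\in\R_c^{>0}$ we have $C(N,P')\notin\R_c$, and no computable sequence of upper bounds converges to $C(N,P')$.
\end{lem}

\begin{proof}
From $B(u-\|N\|)\leq W_N(u)\leq Bu$ we obtain
\begin{equation}\label{eq:nu}
\frac PB\leq\nu\leq\frac PB+\|N\|.
\end{equation}
The function $W_N$ is convex with $W_N(0+)=0$, so $W_N(u)/u$ is non-decreasing. Therefore $W_N(u)-P$ has the sign of $u-\nu$, and
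\begin{equation}\label{eq:slope}
|W_N(u)-P|\geq\frac P\nu|u-\nu|.
\end{equation}
Lemma~\ref{lem:bisect} now computes $\nu$. By \eqref{eq:Ck}, $C_k$ is a difference of integrals of computable continuous functions.

By \eqref{eq:cap}, $C(N,P)-C(N,P')=J_N(\nu)-J_N(\nu')$, where $\nu'$ is the water level for $P'$. This difference is computable. Finally, let $\{u_k\}$ be a computable sequence of upper bounds that converges to a finite capacity. A search for $k$ with $u_k-C_k<2^{-m}$ then computes that capacity.
\end{proof}

The next theorem shows that a single small increment of the lower bounds controls their entire remaining error.

\begin{thm}\label{thm:converse}
Let $\mu$ be a weight and $N\in\sN_\mu(H)$. Put $h=H(1+B/P)$ and
\begin{equation*}
\delta_n=\min\Big\{B,\frac{n}{30h\mu_n}\Big\}.
\end{equation*}
If an integer $n\geq1$ satisfies
\begin{equation}\label{eq:test}
C_n-C_{n-1}<\delta_n,
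\end{equation}
then
\begin{equation}\label{eq:converse}
C_k\leq C(N,P)\leq C_k+15Bn\,e^{-k/n}\quad\text{for all real }k\geq0.
\end{equation}
If $\sigma(\mu)=\infty$ and $C(N,P)<\infty$, then such an $n$ exists. It can be taken no larger than the least $l$ with $\delta_1+\dots+\delta_l>C(N,P)$.
\end{thm}

\begin{proof}
Assume \eqref{eq:test}. Divide $[0,B]$ into $\lfloor B/\delta_n\rfloor$ closed intervals of equal length $\ell$. Then $\delta_n\leq\ell\leq2\delta_n$. Let $I$ be one of these intervals. Since $\lambda$ is non-increasing,
\begin{equation*}
\lambda(n)\leq C_n-C_{n-1}<\ell.
\end{equation*}
Hence there is a point $y\in I$ with $N(y)>\nu e^{-n}$.

Fix $t\geq0$ and let $E=\{f\in I:N(f)\leq\nu e^{-t}\}$. Suppose that $|E|>0$. For $1\leq i\leq n$, let $x_i$ be the smallest number with $|E\cap[0,x_i]|=i|E|/n$. Since $E$ is closed, $x_i\in E$. Also $|x_i-x_j|\geq|i-j|\,|E|/n$.

Let $L$ be the polynomial of degree less than $n$ that interpolates $N$ at these points. Lagrange's formula gives
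\begin{align}
|L(y)|&\leq\nu e^{-t}\sum_{i=1}^n\frac{(n\ell/|E|)^{n-1}}{(i-1)!\,(n-i)!}\nonumber\\
&=\nu e^{-t}\,\frac{n^n}{n!}\Big(\frac{2\ell}{|E|}\Big)^{n-1}
\leq\frac{\nu e^{-t}}{2}\Big(\frac{2e\ell}{|E|}\Big)^n.\label{eq:lagrange}
\end{align}
Here we used $n^n\leq e^nn!$ and $|E|\leq\ell$.

By \eqref{eq:nu} we have $H^n\leq\nu h^n$. Moreover, $M_n\leq\mu_n^n$ and $\ell\leq n/(15h\mu_n)$. The interpolation error therefore satisfies
\begin{equation}\label{eq:remainder}
|N(y)-L(y)|\leq\frac{\|N^{(n)}\|\,\ell^n}{n!}\leq\nu\Big(\frac{eh\mu_n\ell}{n}\Big)^n\leq\nu\Big(\frac{e}{15}\Big)^n\leq\frac{\nu e^{-n}}{2},
\end{equation}
because $2e^2<15$. Combining \eqref{eq:lagrange} and \eqref{eq:remainder} with the choice of $y$ gives $e^{-n}<e^{-t}(2e\ell/|E|)^n$. Thus
\begin{equation*}
|E|\leq15\,\ell\,e^{-t/n},
\end{equation*}
which also holds if $|E|=0$. Summing over the intervals yields $\lambda(t)\leq15Be^{-t/n}$. Integration over $t\geq k$ proves \eqref{eq:converse}.

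If $\sigma(\mu)=\infty$, then $\sum_n\delta_n=\infty$, so the index $l$ exists when the capacity is finite. If \eqref{eq:test} failed for all $n\leq l$, we would have $C_l\geq\delta_1+\dots+\delta_l>C(N,P)$, which is impossible.
\end{proof}

We now turn to the construction. For positive numbers $\epsilon_j$ with $\sum_j\epsilon_j<\infty$, let
\begin{equation}\label{eq:product}
g(x)=\prod_{j=1}^\infty\frac{x^2}{x^2+\epsilon_j^2},\qquad G(f)=g\Big(f-\frac B2\Big).
\end{equation}
We denote the products of the first $k$ factors by $g_k$ and $G_k$. The function $G$ is the spectrum of white noise after a cascade of notch filters of widths $\epsilon_j$. We also need
\begin{equation}\label{eq:r}
r(\epsilon)=2\int_{B/2}^\infty\ln\Big(1+\frac{\epsilon^2}{x^2}\Big)dx=4\epsilon\arctan\frac{2\epsilon}{B}-B\ln\Big(1+\frac{4\epsilon^2}{B^2}\Big).
\end{equation}
The integral shows that $0\leq r(\epsilon)\leq4\epsilon^2/B$.

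\begin{lem}\label{lem:product}
The function $G$ is a notch spectrum with the following properties.
\begin{enumerate}
\item[(a)] If $\epsilon_j\geq cj/\mu_j$ for some $c>0$ and all $j$, then $G\in\sN_\mu(3/c)$.
\item[(b)] $-\int_0^B\ln G(f)\,df=2\pi\sum_j\epsilon_j-\sum_jr(\epsilon_j)$.
\item[(c)] If $\epsilon_j\leq D/j$ for all $j$, then for all $k\geq1$,
\begin{equation*}
\|G-G_k\|\leq\frac{D^2}{\epsilon_1^2k},\qquad\sum_{j>k}r(\epsilon_j)\leq\frac{4D^2}{Bk}.
\end{equation*}
\end{enumerate}
\end{lem}

\begin{proof}
On the open set of complex $z$ with $\operatorname{Re}z^2>0$, we have
\begin{equation*}
|z^2+\epsilon_j^2|\geq\max\{|z|^2,\epsilon_j^2\}\geq|z|\epsilon_j.
\end{equation*}
Hence the $j$th factor differs from $1$ by at most $\epsilon_j^2/|z|^2$, and its modulus is at most $\min\{1,|z|/\epsilon_j\}$. So the product is holomorphic and has no zeros on this set, and
\begin{equation*}
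|g(z)|\leq\frac{|z|^l}{\epsilon_1\cdots\epsilon_l}\quad\text{for every }l\geq1.
\end{equation*}
In particular, $g$ is continuous at $0$ on the real line. Each factor is even and strictly increasing on $(0,\infty)$. Thus $G$ is a notch spectrum.

(a) For real $x\neq0$, the disc $|z-x|\leq|x|/2$ lies in the set $\operatorname{Re}z^2>0$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|g^{(n)}(x)|\leq n!\Big(\frac{2}{|x|}\Big)^n\frac{(3|x|/2)^l}{\epsilon_1\cdots\epsilon_l}.
\end{equation}
With $l=n+1$ we see that every derivative tends to $0$ as $x\to0$. Hence $g$ is infinitely differentiable on $\R$. With $l=n$ and $\epsilon_1\cdots\epsilon_n\geq c^nn!/M_n$, we obtain $|g^{(n)}(x)|\leq(3/c)^nM_n$.

(b) An antiderivative of $\ln(1+\epsilon^2/x^2)$ is $x\ln(1+\epsilon^2/x^2)+2\epsilon\arctan(x/\epsilon)$. This gives the closed form in \eqref{eq:r} and shows that the integral over $[-\frac B2,\frac B2]$ is $2\pi\epsilon-r(\epsilon)$. Summation over $j$ is justified by monotone convergence.

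(c) For real $x\neq0$,
\begin{equation*}
0\leq g_k(x)-g(x)\leq\frac{x^2}{\epsilon_1^2}\sum_{j>k}\frac{\epsilon_j^2}{x^2}.
\end{equation*}
Both estimates now follow from $\sum_{j>k}\epsilon_j^2\leq D^2/k$.
\end{proof}

Note that widening the notches never violates the hypothesis of (a). The last preparatory step adjusts the capacity by a constant factor in the p.s.d.

\begin{lem}\label{lem:scale}
Let $G$ be given by \eqref{eq:product}, let $\alpha>0$, and put $\theta=\alpha+\int_0^B\ln G(f)\,df$. There is a unique $u_*>0$ with $J_G(u_*)=\theta$, and
\begin{equation}\label{eq:scaled}
N=\frac{P}{W_G(u_*)}\,G
\end{equation}
satisfies $C(N,P)=\alpha$. The function $J_G-\theta$ satisfies the hypothesis of Lemma~\ref{lem:bisect} on an interval around $u_*$.
\end{lem}

\begin{proof}
The function $J_G$ is continuous. It tends to $\int_0^B\ln G\,df<\theta$ as $u\to0$ and to infinity as $u\to\infty$. For $0<u<v$,
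\begin{equation*}
J_G(v)-J_G(u)\geq|\{G\leq u\}|\ln\frac vu,
\end{equation*}
and $|\{G\leq u\}|>0$ because $G$ has a zero. So the difference quotients of $J_G$ have a positive lower bound on every compact subinterval of $(0,\infty)$. This proves the existence and uniqueness of $u_*$ and the last claim.

With $\rho=P/W_G(u_*)$ we have $W_N(\rho u_*)=\rho W_G(u_*)=P$. Therefore
\begin{equation*}
C(N,P)=\int_0^B\ln^+\frac{u_*}{G}\,df=J_G(u_*)-\int_0^B\ln G\,df=\alpha.\qedhere
\end{equation*}
\end{proof}

We can now answer Question 1.

\begin{thm}\label{thm:class}
Let $B,P\in\R_c^{>0}$, let $\mu$ be a weight, and let $\sV_\mu$ be the set of finite values $C(N,P)$ with computable $N\in\sN_\mu$.
\begin{enumerate}
\item[(a)] If $\sigma(\mu)=\infty$, then $\sV_\mu=\R_c^{>0}$.
\item[(b)] If $\mu$ is computable and $\sigma(\mu)<\infty$, then
\begin{equation*}
\sV_\mu=\R_c^{>0}\cup\{\alpha>0:\alpha\text{ is left-c.e. and }\sigma(\mu)\leq_S\alpha\}.
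\end{equation*}
The second set contains non-computable numbers, and each of its elements is attained by a computable notch spectrum in $\sN_\mu$. If $\sigma(\mu)$ is computable, it consists of all positive left-c.e. numbers.
\end{enumerate}
\end{thm}

\begin{proof}
Write $\sigma=\sigma(\mu)$. Every $\alpha\in\R_c^{>0}$ is attained by the constant p.s.d. $P/(B(e^{\alpha/B}-1))$.

We first show that no values other than the stated ones occur. Let $N\in\sN_\mu(H)$ be computable with finite capacity, and put $d_n=C_n-C_{n-1}$. By Lemma~\ref{lem:lower}, $\{d_n\}$ is a computable sequence. If $d_n<\delta_n$ for some $n$, then \eqref{eq:converse} with this fixed $n$ shows that $C(N,P)\in\R_c$.

Otherwise $d_n\geq\delta_n$ for all $n$, and $\sum_n\delta_n\leq C(N,P)<\infty$. Then $\delta_n=n/(30h\mu_n)$ for all large $n$, so $\sigma<\infty$. This proves (a). Since all $\delta_n$ are positive, there is also a rational $c>0$ with $d_n\geq cn/\mu_n$ for all $n$. If $\mu$ is computable, then
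\begin{equation*}
C(N,P)-c\sigma=\sum_{n=1}^\infty\Big(d_n-\frac{cn}{\mu_n}\Big)
\end{equation*}
is the sum of a computable non-negative sequence. Hence $\sigma\leq_SC(N,P)$.

Next we realize the values in (b). Let $\alpha>0$, and let $\alpha-c\sigma$ be left-c.e. for a rational $c>0$. Choose a computable non-decreasing rational sequence $\{a_j\}_{j\geq0}$ with limit $\beta=(\alpha-c\sigma)/(2\pi)$. Define
\begin{equation*}
p_0=a_0,\qquad p_j=\min\{a_j,\,p_{j-1}+1/j\}.
\end{equation*}
Then $0\leq p_j-p_{j-1}\leq1/j$ and $p_j\leq\beta$. Since the harmonic series diverges, $p_j=a_j$ infinitely often. Thus $p_j\to\beta$. Let $G$ be the product \eqref{eq:product} with the computable widths
\begin{equation*}
\epsilon_j=\frac{c}{2\pi}\,\frac{j}{\mu_j}+p_j-p_{j-1}.
\end{equation*}
They satisfy $2\pi\sum_j\epsilon_j=\alpha-2\pi p_0$, and $G\in\sN_\mu$ by Lemma~\ref{lem:product}(a).

Because $\mu$ is non-decreasing,
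\begin{equation*}
\sigma\geq\sum_{i=1}^j\frac{i}{\mu_j}\geq\frac{j^2}{2\mu_j}.
\end{equation*}
Hence $\epsilon_j\leq D/j$ for any fixed integer $D\geq1+c\sigma/\pi$. By Lemma~\ref{lem:product}(c), the function $G$ and the number $\sum_jr(\epsilon_j)$ are computable. By Lemma~\ref{lem:product}(b),
\begin{equation*}
\theta=\alpha+\int_0^B\ln G\,df=2\pi p_0+\sum_jr(\epsilon_j),
\end{equation*}
which is computable even if $\alpha$ is not. Lemmas~\ref{lem:bisect} and~\ref{lem:scale} show that $u_*$ is computable. So \eqref{eq:scaled} is a computable notch spectrum with capacity $\alpha$. It lies in $\sN_\mu$, since this set is closed under multiplication by positive constants.

Finally, if $\sigma\notin\R_c$, then $\alpha=\sigma$ is a non-computable element of the second set. If $\sigma\in\R_c$, then every positive left-c.e. number belongs to it.
\end{proof}

\begin{rem}
The dividing condition is not quasianalyticity, which by the Denjoy--Carleman theorem is $\sum_n1/\mu_n=\infty$. The classes $\sG^s$ with $1<s\leq2$ contain bump functions, and all finite capacities of their computable members are nevertheless computable. The theorem also resolves scales finer than the Gevrey scale. For $\mu_n=n^2\ln^a(n+2)$ with rational $a\geq0$, non-computable capacities occur exactly when $a>1$.
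\end{rem}

The same condition answers Question 2.

\begin{cor}\label{cor:uniform}
For a computable weight $\mu$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sigma(\mu)=\infty$.
\item[(b)] There is an algorithm that takes programs for $B$, $P$, and $N$, an integer $H$ with $N\in\sN_\mu(H)$, and a precision $m$, and that outputs $C(N,P)$ within $2^{-m}$ whenever $C(N,P)$ is finite.
\end{enumerate}
\end{cor}

\begin{proof}
Assume (a). Test the strict inequalities \eqref{eq:test} for all $n$ in parallel, with increasing precision. By Theorem~\ref{thm:converse}, one test succeeds if the capacity is finite. Then choose $k$ with $15Bne^{-k/n}<2^{-m-1}$ and compute $C_k$ within $2^{-m-1}$. If (a) fails, Theorem~\ref{thm:class}(b) gives a channel on which no algorithm succeeds for all $m$.
\end{proof}

In some classes, smoothness leaves only the two extreme kinds of left-c.e. numbers.

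\begin{cor}
Let $B,P\in\R_c^{>0}$. There is a computable weight $\mu$ such that $\sV_\mu$ consists exactly of the positive computable numbers and the positive left-c.e. Martin-L\"of random numbers.
\end{cor}

\begin{proof}
Let $\Omega\in(0,1)$ be Chaitin's halting probability. It is left-c.e., and a left-c.e. number $\alpha$ is Martin-L\"of random if and only if $\Omega\leq_S\alpha$ \cite{chkw,ks}; see also \cite[Ch.~9]{dh}. Write $\Omega=\sum_{k\geq1}b_k$ with a computable sequence of positive rational numbers, and put
\begin{equation*}
\frac1{\mu_n}=\sum_{k\geq n}\frac{2b_k}{k(k+1)}.
\end{equation*}
The terms with $k>l$ sum to at most $2/l^2$, so $\mu$ is a computable weight. Interchanging the sums gives $\sigma(\mu)=\sum_kb_k=\Omega$. Now apply Theorem~\ref{thm:class}(b).
\end{proof}

For Question 3 we need to evaluate $W_N$ and $J_N$ efficiently. The proof uses the known technique of piecewise polynomial approximation, see \cite{llm,kmrz,kn}.

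\begin{lem}\label{lem:poly}
Let $s\geq1$, and let $B$ and $N\in\sG^s$ be polynomial-time computable. For rational $u>0$, the numbers $W_N(u)$ and $J_N(u)$ can be approximated within $2^{-m}$ in time polynomial in $m$ and the bit length of $u$.
\end{lem}

\begin{proof}
After the substitution $f=Bt$ we may take $B=1$. We may also assume that $N\in\sG^s(H)$ with integers $s$ and $H$. Both integrals have the form $\int_0^1\Phi(N(t))\,dt$, where $\Phi(y)=[u-y]_+$ or $\Phi(y)=\ln\max\{y,u\}$. In both cases $\Phi$ is Lipschitz on $\R$ with constant $\max\{1,1/u\}$.

Let $n\geq2$ be the least integer with $2^{1-n}\leq2^{-m}\min\{1,u\}$. Divide $[0,1]$ into intervals of length $\ell=1/(2Hn^{s-1})$. On each of them, interpolate $N$ at $n$ rational points with spacing $\ell/n$. The error is at most $H^n(n!)^{s-1}\ell^n\leq2^{-n}$. As in \eqref{eq:lagrange}, the moduli of the Lagrange basis polynomials sum to at most $(2e)^n$. Sample errors of size $2^{-4n}$ therefore add at most $2^{-n}$. In polynomial time we thus obtain a piecewise polynomial $\tilde N$ with rational coefficients such that $\|N-\tilde N\|\leq1$ and $|\Phi\circ N-\Phi\circ\tilde N|\leq2^{-m}$.

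Next we replace $\Phi$ by a rational piecewise polynomial $Q$. For the first choice of $\Phi$, take $Q=\Phi$. The second is constant for $y\leq u$, and on $[v/2,v]$, for $v=2u,4u,\dots$, it equals
\begin{equation*}
\ln v-\sum_{i\geq1}\frac{(1-y/v)^i}{i}.
\end{equation*}
Truncate each series after $m$ terms, and round the constants $\ln u$ and $\ln v$ within $2^{-m}$. Polynomially many pieces cover the range of $\tilde N$, and there $|Q-\Phi|\leq2^{1-m}$.

The function $Q\circ\tilde N$ is piecewise polynomial. Its breakpoints are among the partition points and the real roots of $\tilde N-v$, for $v=u,2u,\dots$, on the non-constant pieces of $\tilde N$. The real roots of a non-zero rational polynomial can be enclosed in rational intervals of length $2^{-q}$ in time polynomial in $q$, the degree, and the bit length of the coefficients \cite[Ch.~10]{bpr}. There are polynomially many roots, and $|Q\circ\tilde N|$ has an upper bound of polynomial bit length. Hence a polynomially large $q$ makes the contribution of these intervals at most $2^{-m}$. On each remaining interval, the value of $\tilde N$ at the midpoint identifies the piece of $Q$, and we integrate exactly. The total error is at most $4\cdot2^{-m}$. Replacing $m$ by $m+2$ completes the proof.
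\end{proof}

\begin{thm}\label{thm:gevrey}
Let $B,P>0$ be polynomial-time computable.
\begin{enumerate}
\item[(a)] If $1\leq s\leq2$, $N\in\sG^s$ is polynomial-time computable, and $C(N,P)<\infty$, then $C(N,P)$ is polynomial-time computable.
\item[(b)] For every left-c.e. $\alpha>0$ there is a polynomial-time computable notch spectrum $N\in\bigcap_{s>2}\sG^s$ with $C(N,P)=\alpha$. If $\alpha\notin\R_c$, then for every $P'\in\R_c^{>0}$ the capacity $C(N,P')$ is non-computable and is not the limit of a computable sequence of upper bounds.
\end{enumerate}
\end{thm}

\begin{proof}
We use the elementary estimates
\begin{equation}\label{eq:lip}
|W_N(u)-W_N(v)|\leq B|u-v|,\qquad|J_N(u)-J_N(v)|\leq B\Big|\ln\frac uv\Big|.
\end{equation}

(a) Here $\sigma=\sum_nn^{1-s}=\infty$. By Theorem~\ref{thm:converse}, \eqref{eq:converse} holds with some $n$ that does not depend on the precision $m$. It therefore suffices to approximate $C_k=J_N(\nu)-J_N(\nu e^{-k})$ for an integer $k=O(m)$. By \eqref{eq:slope} and Lemmas~\ref{lem:bisect} and~\ref{lem:poly}, $\nu$ is polynomial-time computable. By \eqref{eq:lip}, we may replace $\nu$ and $\nu e^{-k}$ by rational numbers of $O(m)$ bits. Lemma~\ref{lem:poly} then evaluates both terms in polynomial time.

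(b) Take a machine that prints, in binary, a non-decreasing sequence of rational numbers with limit $\beta=\alpha/(2\pi)$ and first term $p_0>\beta-1$. Let $p_k$ be the last number completely printed within $k$ steps, or $p_0$ if there is none. Then $p_k$ is computable in time polynomial in $k$, is non-decreasing, and tends to $\beta$. For $k\geq0$ put
\begin{equation*}
b_k=\frac{1}{(k+1)(k+2)}+p_{k+1}-p_k,\qquad\epsilon_j=2^{-k}b_k\quad\text{for }2^k\leq j<2^{k+1}.
\end{equation*}
Since $b_k\leq2$, we have
\begin{equation}\label{eq:widths}
\frac{1}{j(2+\log_2j)^2}\leq\epsilon_j\leq\frac4j,\qquad\sum_j\epsilon_j=\sum_kb_k=1+\beta-p_0.
\end{equation}
Let $G$ be the product \eqref{eq:product}. For each $s>2$, the lower bound in \eqref{eq:widths} gives $\epsilon_j\geq c_sj^{1-s}$ with some $c_s>0$. So $G\in\sG^s$ by Lemma~\ref{lem:product}(a).

By Lemma~\ref{lem:product}(c), $g(x)$ differs by $O(2^{-m})$ from
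\begin{equation*}
\prod_{k=0}^{m-1}\Big(\frac{x^2}{x^2+4^{-k}b_k^2}\Big)^{2^k}.
\end{equation*}
Since $g$ is Lipschitz, $x$ may first be rounded to $O(m)$ bits. The bases are then rational numbers in $[0,1]$ that can be computed in polynomial time. Compute the powers by repeated squaring, rounding down after each step. Each squaring at most doubles the previous error and adds one rounding error, so $O(m)$ bits of working precision suffice. Thus $G$ is polynomial-time computable.

By Lemma~\ref{lem:product}(b) and \eqref{eq:widths},
\begin{equation*}
\theta=\alpha+\int_0^B\ln G\,df=2\pi(p_0-1)+\sum_{k=0}^\infty2^kr(2^{-k}b_k).
\end{equation*}
The $k$th term is at most $16\cdot2^{-k}/B$ and is given in closed form by \eqref{eq:r}. Hence $\theta$ is polynomial-time computable. By Lemmas~\ref{lem:bisect}, \ref{lem:scale}, and~\ref{lem:poly}, so is $u_*$. By Lemma~\ref{lem:poly} and \eqref{eq:lip}, so is the positive number $W_G(u_*)$. The p.s.d. \eqref{eq:scaled} therefore has all the required properties. The last statement follows from Lemma~\ref{lem:lower}.
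\end{proof}

\begin{rem}
The main theorem of \cite{bgsp} concerns the powers at which the water covers $[\frac B2-f_1,\frac B2+f_1]$, for computable $f_1\in(0,\frac B2]$. For a computable notch spectrum these powers are computable and positive. Theorem~\ref{thm:class}(b) and Lemma~\ref{lem:lower} thus give the conclusions of that theorem in every class with a computable weight and $\sigma(\mu)<\infty$. Theorem~\ref{thm:gevrey}(b) gives them with a polynomial-time p.s.d. when $B$ is polynomial-time computable. By Theorem~\ref{thm:class}(a), they fail in every class with $\sigma(\mu)=\infty$.
\end{rem}

The running time in Theorem~\ref{thm:gevrey}(a) refers to a fixed channel, and it depends on the index $n$ in \eqref{eq:test}. Theorem~\ref{thm:converse} bounds this index in terms of the capacity. Our last result shows that this bound reflects the true sensitivity of the capacity to errors in the p.s.d.

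\begin{thm}\label{thm:holder}
Fix $B,P,H>0$ and $s\geq1$. Equip $\sS_K=\{N\in\sG^s(H):C(N,P)\leq K\}$ with the maximum norm. For $s\leq2$, let $\gamma(K)$ be the supremum of the exponents $\gamma\in(0,1]$ for which $C(\cdot,P)$ is $\gamma$-H\"older continuous on $\sS_K$. Then, as $K\to\infty$,
\begin{equation*}
\gamma(K)=\begin{cases}\Theta\big(K^{-1/(2-s)}\big),&1\leq s<2,\\ e^{-\Theta(K)},&s=2.\end{cases}
\end{equation*}
For $s>2$ and all sufficiently large $K$, the function $C(\cdot,P)$ is not continuous on $\sS_K$.
\end{thm}

\begin{proof}
Let $N$ and $N'$ be p.s.d.s with $\|N-N'\|\leq\eta$ and water levels $\nu$ and $\nu'$. Since $W_{N'}(\nu+\eta)\geq P$, we have $\nu'\leq\nu+\eta$. By symmetry, $|\nu-\nu'|\leq\eta$. For $k\geq0$, the functions $\max\{N,\nu e^{-k}\}$ and $\max\{N',\nu'e^{-k}\}$ differ by at most $\eta$, and both are at least $e^{-k}P/B$. Hence
\begin{equation}\label{eq:Jcont}
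|J_N(\nu e^{-k})-J_{N'}(\nu'e^{-k})|\leq\frac{B^2}{P}\,e^k\eta.
\end{equation}

We first bound $\gamma(K)$ from below. Let $s\leq2$, and let $n_K$ be the least $l$ with $\delta_1+\dots+\delta_l>K$. Since $\delta_j\geq\delta_1j^{1-s}$, we have $n_K=O(K^{1/(2-s)})$ for $s<2$ and $n_K\leq e^{O(K)}$ for $s=2$. The error term in \eqref{eq:converse} increases with $n$, so \eqref{eq:converse} holds with $n=n_K$ throughout $\sS_K$. Let $N,N'\in\sS_K$ and $0<\eta\leq1$. Choosing $e^k=\eta^{-1/2}$ and using \eqref{eq:Ck} and \eqref{eq:Jcont}, we obtain
\begin{equation*}
|C(N,P)-C(N',P)|\leq\frac{2B^2}{P}\,\eta^{1/2}+15Bn_K\,\eta^{1/(2n_K)}.
\end{equation*}
For $\eta>1$ the difference is at most $K$. Thus $\gamma(K)\geq1/(2n_K)$.

For the upper bound, consider the finite product $G_n$ with $\epsilon_j=6j^{1-s}/H$. We claim that $G_n\in\sG^s(H)$. For derivatives of order $q\leq n$, the estimate \eqref{eq:cauchy} applies to $g_n$ with $q$ factors and gives $\|G_n^{(q)}\|\leq(H/2)^q(q!)^s$. Now let $q>n$. On the strip $|\operatorname{Im}z|\leq\epsilon_n/2$ we have $\operatorname{Re}z^2\geq-\epsilon_j^2/4$ for all $j\leq n$, and so
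\begin{equation*}
|z^2+\epsilon_j^2|^2=|z|^4+2\epsilon_j^2\operatorname{Re}z^2+\epsilon_j^4>|z|^4.
\end{equation*}
Hence $g_n$ is holomorphic and bounded by $1$ on the strip. Cauchy's estimate, $n^q\leq q^q\leq e^qq!$, and $e^{s-1}<3$ give
\begin{equation*}
\|G_n^{(q)}\|\leq q!\Big(\frac{Hn^{s-1}}{3}\Big)^q\leq H^q(q!)^s.
\end{equation*}
This proves the claim.

By \eqref{eq:cap}, \eqref{eq:nu}, and the integral computed in Lemma~\ref{lem:product}(b),
\begin{equation*}
C(G_n,P)\leq B\ln\Big(1+\frac PB\Big)+\frac{12\pi}{H}\sum_{j=1}^nj^{1-s}.
\end{equation*}
So there is $c>0$ such that, for large $K$, we have $G_n\in\sS_K$ for some $n\geq cK^{1/(2-s)}$ if $s<2$, and for some $n\geq e^{cK}$ if $s=2$.

Let $\nu$ be the water level of $G_n$. That of $G_n+\eta$ is $\nu+\eta$. For $0<\eta\leq\nu/3$ it follows that
\begin{align*}
C(G_n,P)-C(G_n+\eta,P)&=\int_{\{G_n<\nu\}}\Big[\ln\Big(1+\frac{\eta}{G_n}\Big)-\ln\Big(1+\frac\eta\nu\Big)\Big]df\\
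&\geq|\{G_n\leq\eta\}|\,\ln\frac32.
\end{align*}
In particular, $G_n+\eta\in\sS_K$. Since $G_n$ has a zero of order $2n$, the right-hand side is at least a positive multiple of $\eta^{1/(2n)}$ for small $\eta$. Thus $\gamma(K)\leq1/(2n)$.

Finally, let $s>2$, and let $G$ be the product \eqref{eq:product} with $\epsilon_j=3j^{1-s}/H$. Obtain $G^{[k]}$ by adding $1/k$ to each $\epsilon_j$ with $k<j\leq2k$. By Lemma~\ref{lem:product}(a), both functions lie in $\sG^s(H)$. They share their first $k$ factors, and Lemma~\ref{lem:product}(c) applies to both with $D=2+3/H$. Hence, as $k\to\infty$, we have $\|G^{[k]}-G\|\to0$, and the change in $\sum_jr(\epsilon_j)$ tends to $0$. The sum of the widths, however, has increased by $1$. By \eqref{eq:cap}, Lemma~\ref{lem:product}(b), and the continuity of $J_N(\nu)$ given by \eqref{eq:Jcont},
\begin{equation*}
C(G^{[k]},P)\to C(G,P)+2\pi.
\end{equation*}
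This proves discontinuity for every $K>C(G,P)+2\pi$.
\end{proof}

\section{Discussion}
\label{sec:discussion}
We have determined which derivative bounds on a computable noise spectrum force a finite ACGN capacity to be computable. For computable log-convex bounds, the answer depends on the single series $\sum_nnM_{n-1}/M_n$. Its role is explained by Theorem~\ref{thm:converse}. Either one increment of the truncated capacity is small, and an exponentially convergent upper bound follows, or the increments dominate the numbers $\delta_n$. If the series diverges, the second case forces infinite capacity. If it converges, a cascade of notch filters realizes every value that the second case permits.

On the Gevrey scale the transition is abrupt. For polynomial-time data, finite capacities are computable in polynomial time up to and including order two. At every larger order they can encode the halting problem. The non-computability found in \cite{bgsp} is therefore caused neither by the corners of the spectrum nor by the cost of evaluating it.

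Our results concern the value of the capacity without feedback. They do not address the complexity of constructing codes that approach it. It would also be of interest to know whether the same threshold governs the feedback capacity, whose variational description involves the phase of a spectral factor as well as the logarithmic integral.

\end{document}
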